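# Differentially Private Learning of Temporal Correlation over an Infinite Horizon

Claude

*Autonomous unpublished manuscript*

A mechanism that releases sequential data can benefit from learning the correlation of the sequence as it runs. Its total privacy loss should also stay bounded, even though one individual may change every entry of the sequence by as much as $\Delta$. We ask whether these goals are compatible for a Gaussian AR(1) process. For the weighted release algorithm of Zhang, Khalili and Liu they are not. We show that the correlation can nevertheless be learned from the extreme values of the sequence, and we determine how fast. After $T$ steps the optimal mean squared error is of order $\Delta^2/\log T$, and we identify its exact leading constant for every $(\epsilon,\delta)$. For estimates that must be accurate at all times, an integral test characterizes the attainable rates and separates pure from approximate privacy. The sharp lower bound comes from an asymptotically optimal coupling of two nearby Gaussian processes in the supremum norm.

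CCS Concepts: • **Security and privacy → Privacy protections**.

Additional Key Words and Phrases: differential privacy, autoregressive process, minimax estimation, coupling

## 1 INTRODUCTION

Traffic volumes, case counts and similar aggregates are computed repeatedly over the same population. *User-level* differential privacy protects an individual's entire contribution to such a sequence. When each entry is perturbed separately with noise of fixed variance, the privacy loss grows without bound.

[Zhang et al. 2021] proposes to release a noisy convex combination of the current value and a prediction made from earlier releases. The method has two attractive features. The correlation used for prediction is learned from the released data. Moreover, square-summable weights keep the privacy loss bounded over an infinite horizon. This raises a question: *can the correlation be learned at all under a bounded user-level privacy loss, and if so, how fast?*

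The mean cannot be learned, because one individual can shift the whole sequence by $\Delta$. The sample autocorrelation has the same defect, since an individual's influence on it does not vanish with time. However, a Gaussian sequence of length $T$ has excursions of height about $\sqrt{2\log T}$ standard deviations. Their shapes depend on the correlation, and an individual can distort them by only $\Delta$.

In this paper we turn this observation into an estimator and show that it is optimal. For an AR(1) process with variance $\sigma^2$ and correlation $\rho$, the local minimax mean squared error (MSE) is

$$(1+o(1))\,\frac{V(\epsilon,\delta)\,\Delta^2}{2\sigma^2\kappa(\rho)^2\log T}.$$

Here $V(\epsilon,\delta)$ is the least noise power needed to release one number of sensitivity 1, and $\kappa(\rho)$ is given by a variational formula over linear filters. If estimates must be released forever under a single budget, an MSE of $O(\psi(t)^2/\log t)$ is attainable exactly when $\sum_t 1/(\psi(t)^\alpha\, t\log t)$ converges. The exponent is $\alpha=1$ for pure privacy and $\alpha=2$ for approximate privacy.

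**Other related works:** The closest statistical results concern Gaussian time series under *local* privacy. [Kroll 2024] initiates the study of spectral density estimation in that model. [Issartel and Roueff 2026] shows that the minimax MSE for a fixed-lag autocovariance is of order $\min\{1,1/(T\epsilon^4)\}$ for $\epsilon\le1$, and [Issartel et al. 2026] extends this to sequentially interactive mechanisms. These guarantees protect one time step, and their cost accumulates for an individual who affects all steps. [Gupta et al. 2026] learns Markov chains under user-level privacy from the separate trajectories of many users. In our setting there is one aggregate trajectory, and every user influences all of it.

Our proofs draw on several earlier ideas. Couplings are a standard source of privacy lower bounds [Acharya et al. 2021], and $1/\kappa$ plays the role of a modulus of continuity as in [Donoho and Liu 1991]. The geometry of Gaussian extremes that motivates $\kappa$ is described in [Goodman 1988]. Couplings of stationary Gaussian processes are studied for quadratic cost in [Gray et al. 1975], and jointly Gaussian couplings with uniform error bounds in [Beliaev and Maffucci 2019]. We need the sharp constant in the supremum norm, which we derive from a gradient inequality in the spirit of [Kuwada 2010]. Our real-time lower bound for $\delta>0$ is a fingerprinting argument [Bun et al. 2014]. Forcing a continual mechanism to pay at each of many scales also appears in [Cohen et al. 2024], for event-level counting.

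Section 2 sets up the model, and Section 3 shows why the existing algorithm cannot learn the correlation. Sections 4, 5 and 6 give our estimators, their privacy and their optimality. Section 7 discusses the scope of the results and Section 8 concludes. The proofs are in the appendices.

## 2 PRELIMINARIES

We write $z_{1:T}=(z_1,\dots,z_T)$ and use $|\cdot|$ for the Euclidean norm. The privacy parameters $\epsilon>0$ and $\delta\in[0,1)$ are fixed throughout.

### 2.1 First-order autoregressive process

**Definition 2.1. (Gaussian AR(1) process)** Let $\mu\in\mathbb R$ and $\theta=(\sigma,\rho)\in\Omega=(0,\infty)\times(-1,1)$. With $\xi_t$ i.i.d. $\mathcal N(0,1)$, set

$$Z_1=\mu+\sigma\xi_1,\qquad Z_t-\mu=\rho(Z_{t-1}-\mu)+\sigma\sqrt{1-\rho^2}\,\xi_t .\tag{1}$$

All three parameters are unknown. Our estimators are only told a compact set $\Theta\subset\Omega$ containing $\theta$.

### 2.2 Differential privacy

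As in [Zhang et al. 2021], each $z_t$ answers a query of sensitivity $\Delta$, and the mechanism sees only these answers.

**Definition 2.2. (User-level differential privacy)** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if

$$\Pr(\mathcal M(z)\in S)\le e^\epsilon\Pr(\mathcal M(z')\in S)+\delta$$

for all measurable $S$ and all $z,z'$ with $\|z-z'\|_\infty\le\Delta$. A *real-time* mechanism produces an output at each step, and the joint law of its first $t$ outputs depends only on $z_{1:t}$. It is $(\epsilon,\delta)$-DP if every finite prefix of its output is.

Call a real random variable $N$ *$(\epsilon,\delta)$-admissible* if $\Pr(N\in S)\le e^\epsilon\Pr(N\in S+x)+\delta$ for all Borel $S$ and $|x|\le1$. Let $V(\epsilon,\delta)\in(0,2/\epsilon^2]$ be the infimum of $\mathbb EN^2$ over such $N$. [Geng and Viswanath 2016] shows that

$$V(\epsilon,0)=\frac{2^{-2/3}b^{2/3}(1+b)^{2/3}+b}{(1-b)^2},\qquad b=e^{-\epsilon}.\tag{2}$$

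### 2.3 Linear filters

A *filter* is a finite vector $a=(a_0,\dots,a_{m-1})$ with $\|a\|_1=1$. One individual changes $\sum_ia_iZ_{t+i}$ by at most $\Delta$. The standard deviation of this sum is

$$s_\theta(a)=\sigma\Big(\sum_{i,j}a_ia_j\rho^{|i-j|}\Big)^{1/2}.$$

For $v\in\mathbb R^2$, taking the supremum over filters of all lengths, define

$$\|v\|_\theta=\sup_a|v\cdot\nabla_\theta s_\theta(a)|,\qquad \kappa(\rho)=\min_{b\in\mathbb R}\|(b,1)\|_{(1,\rho)}.\tag{3}$$

Thus $\kappa$ measures how strongly the best filter responds to a change in $\rho$ when $\sigma$ moves so as to hide it. By scaling, $\min_b\|(b,1)\|_\theta=\sigma\kappa(\rho)$.

**Proposition 2.3.** *$\|\cdot\|_\theta$ is a norm that depends continuously on $\theta$. Moreover,*

$$\frac1{8(1-\rho^2)}\le\kappa(\rho)\le\frac1{\sqrt2\,(1-\rho^2)},\qquad 0.42<\kappa(0)\le0.5 .$$

## 3 BASELINE APPROACH

The algorithm of [Zhang et al. 2021] releases

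$$X_t=(1-w_t)\hat Z_t(X_{1:t-1})+w_tZ_t+N_t,\tag{4}$$

where the weights $w_t$ are fixed, the $N_t$ are i.i.d. $\mathcal N(0,\sigma_n^2)$, and the predictor $\hat Z_t$ uses parameters estimated from $X_{1:t-1}$.

**Proposition 3.1.** *If (4) is $(\epsilon,\delta)$-DP over the infinite horizon, then the laws of $(X_t)_{t\ge1}$ under any two values of $(\mu,\theta)$ are mutually absolutely continuous. Hence no estimator based on the released data is consistent at two different values of $\rho$.*

Improving the estimation step therefore cannot help. The mechanism has to release different statistics.

## 4 THE PROPOSED APPROACH

### 4.1 Estimate of $s_\theta(a)$ from extreme values

Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail.

**Algorithm 1: Function `Spread`**

Input: $z_{1:T}$, a filter $a$ of length $m$, an integer $k$.

1. Compute $y_t=\sum_ia_iz_{t+i}$ for $1\le t\le T'=T-m+1$.
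2. Let $\bar y^+$ and $\bar y^-$ be the averages of the $k$ largest and the $k$ smallest $y_t$.
3. Set $p=k/T'$, $u=\bar\Phi^{-1}(p)$ and $\lambda=\phi(u)/p$.

Output: $\hat s(a)=(\bar y^+-\bar y^-)/(2\lambda)$.

**Lemma 4.1.** *The sensitivity of $\hat s(a)$ is at most $\Delta/\lambda$. There are constants $k_0,A$, depending only on $a$ and $\Theta$, such that $\mathbb E(\hat s(a)-s_\theta(a))^2\le A/k$ for all $\mu\in\mathbb R$, $\theta\in\Theta$ and $k_0\le k\le T'/4$.*

Since $\lambda\sim\sqrt{2\log(1/p)}$ as $p\to0$, the sensitivity and the sampling error can vanish together.

### 4.2 Release at a fixed horizon

**Lemma 4.2.** *For each $\eta>0$ there are finitely many open balls $U_i\subset\Omega$, finite sets of filters $\mathcal A_i$, and functions $H_i:\mathbb R^{\mathcal A_i}\to\mathbb R$ with the following properties. The concentric balls of half the radius cover $\Theta$. Each $H_i$ is $\Lambda_i$-Lipschitz for $\|\cdot\|_\infty$. For all $\theta\in U_i$,*

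$$H_i\big((s_\theta(a))_{a\in\mathcal A_i}\big)=\rho,\qquad \Lambda_i\le\frac{1+\eta}{\sigma\kappa(\rho)}.$$

Let $a_\pm=(1,\pm1)/2$. The two numbers $s_\theta(a_\pm)=\sigma\sqrt{(1\pm\rho)/2}$ determine $\theta$ smoothly, and we use them to choose a ball. All filters are padded with zeros to a common length, so that they share the same $\lambda$.

**Algorithm 2: Fixed-Horizon Estimator**

Input: $z_{1:T}$, $\eta>0$, $\epsilon_0\in(0,\epsilon)$, and an independent $(\epsilon-\epsilon_0,\delta)$-admissible noise $N$.

1. Use `Spread` with $k=\lceil\Delta^{-2}\log^2(T\Delta^2)\rceil$.
2. Add independent Laplace noise of scale $2\Delta/(\epsilon_0\lambda)$ to $\hat s(a_+)$ and $\hat s(a_-)$.
3. Find $\tilde\theta\in\Theta$ whose pair $s_{\tilde\theta}(a_\pm)$ is closest to the noisy pair. Choose $i$ such that $\tilde\theta$ lies in the half-radius ball of $U_i$.

Output: $H_i\big((\hat s(a))_{a\in\mathcal A_i}\big)+(\Lambda_i\Delta/\lambda)N$, clipped to $[-1,1]$.

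### 4.3 Release in real time

Let $\psi:[2,\infty)\to[1,\infty)$ be nondecreasing and let $T_j=\lceil\exp(4^j)\rceil$. Let $H$ be a Lipschitz function on $\mathbb R^2$ with $H(s_\theta(a_+),s_\theta(a_-))=\rho$ for $\theta\in\Theta$.

**Algorithm 3: Real-Time Estimator**

Input: the stream $(z_t)$, the function $\psi$, and large constants $j_0,A_0$.

1. Before time $T_{j_0}$, output 0.
2. At time $T_j$, $j\ge j_0$, run `Spread` on $z_{1:T_j}$ with $k=4^j$ and output
$$H(\hat s(a_+),\hat s(a_-))+A_0\psi(T_j)2^{-j}N_j .$$
The $N_j$ are independent, standard Laplace if $\delta=0$ and standard normal if $\delta>0$.
3. At all other times, repeat the last output.

## 5 PRIVACY ANALYSIS

Set $\alpha=1$ if $\delta=0$ and $\alpha=2$ if $\delta>0$, and consider the condition

$$\sum_{t\ge2}\frac1{\psi(t)^\alpha\,t\log t}<\infty.\tag{5}$$

**Theorem 5.1.** *Algorithm 2 is $(\epsilon,\delta)$-DP. If (5) holds and $A_0$ is large enough, Algorithm 3 is $(\epsilon,\delta)$-DP over the infinite horizon.*

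These guarantees hold for all input sequences. The Gaussian model is used only for accuracy.

## 6 ACCURACY ANALYSIS

We first consider a fixed horizon. To cover large populations, we allow $\Delta$ to shrink with $T$.

**Theorem 6.1.** *Let $\Delta=\Delta_T$ be bounded with $T\Delta^2\to\infty$, and set*

$$\mathcal E_T(\theta)=\frac{V(\epsilon,\delta)\,\Delta^2}{2\sigma^2\kappa(\rho)^2\log(T\Delta^2)}.$$

*(i) For every compact $\Theta\subset\Omega$, Algorithm 2 can be tuned so that*

$$\limsup_{T\to\infty}\ \sup_{\mu\in\mathbb R,\,\theta\in\Theta}\frac{\mathbb E(\hat\rho_T-\rho)^2}{\mathcal E_T(\theta)}\le1 .$$

*(ii) For every sequence of $(\epsilon,\delta)$-DP estimators $\hat\rho_T$ based on $Z_{1:T}$, every $\mu$, every $\theta_0\in\Omega$ and every neighborhood $U$ of $\theta_0$,*

$$\liminf_{T\to\infty}\ \sup_{\theta\in U}\frac{\mathbb E(\hat\rho_T-\rho)^2}{\mathcal E_T(\theta_0)}\ge1 .$$

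Part (ii) holds around every parameter value, even when $\mu$ is known. For a sum over $M$ independent individuals, rescaled to unit variance, $\Delta^2$ is of order $1/M$. In the Gaussian model the optimal MSE for $T\gg M$ is then of order $1/(M\log(T/M))$, compared with $1/T$ without privacy. Once the horizon exceeds the population size, further observation helps only logarithmically.

The lower bound rests on the following coupling.

**Theorem 6.2.** *Let $\theta(\tau)=\theta_0+\tau v$, $0\le\tau\le\ell$, be a segment in $\Omega$, and let $K>\max_\tau\|v\|_{\theta(\tau)}$. There is $R_0$ such that the following holds for all $R\ge R_0$, all $T$ and all $\tau,\tau'\in[0,\ell]$. The processes with parameters $(\mu,\theta(\tau))$ and $(\mu,\theta(\tau'))$ can be coupled so that*

$$\Pr\big(\|Z_{1:T}-Z'_{1:T}\|_\infty>KR\,|\tau-\tau'|\big)\le|\tau-\tau'|\sqrt T\,e^{-R^2/4}.$$

Driving both processes with the same innovations does not give this constant. At $\theta=(1,0)$ and $v=(0,1)$ we have $\partial_\rho Z_t=\xi_{t-1}$, so that coupling has constant 1, whereas $\|v\|_\theta\le1/2$.

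We next consider estimators that must be accurate at all times.

**Theorem 6.3.** *Fix $\Delta>0$, a compact $\Theta\subset\Omega$ with nonempty interior, and a nondecreasing $\psi\ge1$. There is a real-time $(\epsilon,\delta)$-DP estimator with*

$$\sup_{\mu\in\mathbb R,\,\theta\in\Theta}\mathbb E(\hat\rho_t-\rho)^2=O\big(\psi(t)^2/\log t\big)\qquad(t\to\infty)$$

*if and only if (5) holds. In that case Algorithm 3 is such an estimator.*

In particular, the fixed-horizon rate cannot be maintained in real time. For every $c>0$, the theorem gives the following MSE rates.

| Privacy | Not attainable | Attainable |
|---|---|---|
| $\delta=0$ | $(\log\log t)^2/\log t$ | $(\log\log t)^{2+c}/\log t$ |
| $\delta>0$ | $\log\log t/\log t$ | $(\log\log t)^{1+c}/\log t$ |

## 7 DISCUSSION

**Choice of filters:** The pair $a_\pm$ suffices for the optimal rate but not for the optimal constant. At $\rho=0$, restricting (3) to this pair gives $1/\sqrt8\approx0.354$. The filters $(1,2,2,1)/6$ and $(1,-2,2,-1)/6$ give more than $0.42$. Longer windows thus help even though the process is Markov. We do not have a closed form for $\kappa$.

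**Role of the Gaussian tails:** Our estimators need the model to be accurate about $\lambda$ standard deviations from the mean. Under pure privacy, some assumption of this kind is unavoidable. If the process takes values in $\{0,\dots,M\}$ and $\Delta=1$, as for the Binomial AR(1) model in [Zhang et al. 2021], group privacy bounds the likelihood ratio between any two inputs by $e^{\epsilon M}$. No estimator is then consistent.

**Access to individual records:** The lower bounds apply to mechanisms that see only the aggregate and protect against every change of size at most $\Delta$ per step. They do not cover a curator who can inspect the individual trajectories.

## 8 CONCLUSION

The correlation of a Gaussian AR(1) sequence can be learned under a bounded user-level privacy loss, though not from the weighted release (4). Averages of the extreme values of filtered sequences attain the exact asymptotic minimax error. Keeping the estimate accurate at all times has an additional cost, which is characterized by (5).

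## APPENDIX

The letter $A$ denotes a constant that may change from line to line. It is uniform over the compact parameter set under consideration and never depends on $T$.

## A PROOFS FOR SECTIONS 2–5

### A.1 Proof of Proposition 2.3

Write $s_\theta(a)^2=\int|\hat a|^2f_\theta\,\frac{d\omega}{2\pi}$, where $f_\theta(\omega)=\sigma^2(1-\rho^2)/|1-\rho e^{i\omega}|^2$ and $\hat a$ is the Fourier transform of $a$. On compact subsets of $\Omega$, the function $f_\theta$ is bounded away from zero, and it is bounded together with its first two $\theta$-derivatives. Hence the first two derivatives of $s_\theta(a)$ are at most $A|a|\le A$. This shows that $\|\cdot\|_\theta$ is a finite seminorm, continuous in $\theta$.

Now let $\sigma=1$. Cauchy–Schwarz and $|\hat a|\le1$ give

$$|\partial_\rho s_\theta(a)|\le\frac12\Big(\int\frac{(\partial_\rho f_\theta)^2}{f_\theta}\frac{d\omega}{2\pi}\Big)^{1/2}=\frac1{\sqrt2(1-\rho^2)}.$$

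For the lower bound, use the filters $(1,0,\dots,0,\pm1)/2$ of lag $j$. They have $s_\pm^2=(1\pm\rho^j)/2$. With $y_\pm=bs_\pm+\partial_\rho s_\pm$,

$$\sqrt2\max|y_\pm|\ge|s_-y_+-s_+y_-|=\frac{j|\rho|^{j-1}}4\Big(\frac{s_-}{s_+}+\frac{s_+}{s_-}\Big)\ge\frac{j|\rho|^{j-1}}2 .$$

Choose $j$ with $|\rho|\in[\frac{j-1}j,\frac j{j+1}]$. The log-concave function $r\mapsto jr^{j-1}(1-r)$ is at least $1/e$ at both ends of this interval, and hence throughout it. So $\kappa(\rho)\ge1/(2\sqrt2e(1-|\rho|))\ge1/(8(1-\rho^2))$. Since also $\|(1,0)\|_\theta>0$, the seminorm is a norm.

At $\rho=0$ we have $s=|a|$ and $\partial_\rho s=\sum_ia_ia_{i+1}/|a|$. The numerator is at most $|a|^2$ in absolute value. Separating even and odd indices shows that it is also at most $1/4$. It is therefore at most $|a|/2$, and $\kappa(0)\le1/2$. The filters $(1,2,2,1)/6$ and $(1,-2,2,-1)/6$ have equal $s$ and derivatives $\pm8/(6\sqrt{10})$, so $\kappa(0)\ge8/(6\sqrt{10})>0.42$. ∎

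### A.2 Proof of Proposition 3.1

The sequences $X_t$ and $Y_t=w_tZ_t+N_t$ determine each other through a fixed recursion. Suppose $\sum w_t^2=\infty$. The inputs $z$ and $z+\Delta\mathbf 1$ then give Gaussian laws for $Y_{1:T}$ whose total variation distance tends to 1. This contradicts $(\epsilon,\delta)$-DP.

Hence $\sum w_t^2<\infty$, and $\sum w_t^2Z_t^2<\infty$ almost surely. By the Cameron–Martin theorem, shifting an i.i.d. Gaussian sequence by a square-summable sequence gives an equivalent law. The law of $Y$ is therefore equivalent to that of $(N_t)$, for every $(\mu,\theta)$. Convergence in probability is preserved under an equivalent change of measure, so an estimator cannot have two different constant limits. ∎

### A.3 Proof of Lemma 4.1

Neighboring inputs change each $y_t$, and hence each of $\bar y^\pm$, by at most $\Delta$. This gives the sensitivity.

The output is invariant under translation, so take $\mu=0$ and write $s=s_\theta(a)$. By symmetry it suffices to bound $\mathbb E(\bar y^+/\lambda-s)^2$. The sequence $y_t$ is stationary Gaussian, with absolutely summable correlations uniformly on $\Theta$.

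For a jointly Gaussian pair with equal marginals, [Gebelein 1941] gives $|\mathrm{Cov}(g(y_t),g(y_l))|\le|\mathrm{Corr}(y_t,y_l)|\,\mathrm{Var}\,g(y_t)$ for square-integrable $g$. Thus

$$\mathrm{Var}\sum_tg(y_t)\le AT'\,\mathbb Eg(y_1)^2.\tag{6}$$

Let $n_+=\#\{t:y_t>su\}$ and $W=\sum_ty_t\mathbf 1\{y_t>su\}$. Then $\mathbb En_+=k$ and $\mathbb EW=ks\lambda$. Since $p\le1/4$, we have $u>0$ and $\lambda\ge\max(u,1)$. Hence $\mathbb E[y_1^2;\,y_1>su]=s^2p(u\lambda+1)\le2s^2p\lambda^2$.

By (6) and Chebyshev's inequality, for $k\ge k_0$ the following hold together with probability at least $1/2$:

$$|n_+/k-1|\le A/\sqrt k,\qquad|W/(ks\lambda)-1|\le A/\sqrt k,\qquad\#\{t:y_t\ge0\}\ge k .$$

On this event $W/\max(n_+,k)\le\bar y^+\le W/\min(n_+,k)$, so $|\bar y^+/\lambda-s|\le A/\sqrt k$.

Finally, $\bar y^+$ is the maximum of all averages of $k$ of the $y_t$, each of which is Gaussian with variance at most $A/k$. The Gaussian Poincaré inequality gives $\mathrm{Var}\,\bar y^+\le A/k$. Together with the preceding event, this bounds the bias of $\bar y^+/\lambda$ by $A/\sqrt k$, and the lemma follows. ∎

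### A.4 Proof of Lemma 4.2

Fix $\theta_0\in\Theta$ and a small $\zeta>0$. By compactness of the unit sphere of $\|\cdot\|_{\theta_0}$, there is a finite set $\mathcal A$ with

$$\max_{a\in\mathcal A}|v\cdot\nabla s_{\theta_0}(a)|\ge(1-\zeta)\|v\|_{\theta_0}\quad\text{for all }v .$$

On a small ball $U$ around $\theta_0$, we have $|v\cdot(\nabla s_\theta(a)-\nabla s_{\theta_0}(a))|\le\zeta\|v\|_{\theta_0}$ for $a\in\mathcal A$. Hence, for $\theta,\theta'\in U$,

$$\max_{a\in\mathcal A}|s_\theta(a)-s_{\theta'}(a)|\ge(1-2\zeta)\|\theta-\theta'\|_{\theta_0}\ge(1-2\zeta)\sigma_0\kappa(\rho_0)|\rho-\rho'| .$$

So $\rho$ is a Lipschitz function of $(s_\theta(a))_{a\in\mathcal A}$ on $U$. A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant [McShane 1934]. As $\sigma\kappa(\rho)$ is continuous, the required bound on $\Lambda$ holds when $\zeta$ and $U$ are small. Compactness of $\Theta$ gives a finite cover by half-radius balls. ∎

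### A.5 Proof of Theorem 5.1

By Lemma 4.1, Step 2 of Algorithm 2 is $(\epsilon_0,0)$-DP. For each fixed $i$, the value of $H_i$ has sensitivity at most $\Lambda_i\Delta/\lambda$, so the output is $(\epsilon-\epsilon_0,\delta)$-DP. Adaptive composition proves the first claim.

For the second, $\sum_{T_j\le t<T_{j+1}}1/(t\log t)\to\log4$ and $\psi$ is monotone. So (5) is equivalent to

$$\sum_j\psi(T_j)^{-\alpha}<\infty.\tag{7}$$

At time $T_j$ we have $\lambda\sim\sqrt2\cdot2^j$. The ratio of sensitivity to noise scale is therefore at most $A/(A_0\psi(T_j))$.

If $\delta=0$, these ratios sum to at most $\epsilon$ for large $A_0$. If $\delta>0$, their Euclidean norm is at most $\delta$ for large $A_0$. This norm bounds the total variation distance between the Gaussian output laws on neighboring inputs. ∎

## B PROOFS FOR SECTION 6

### B.1 Proof of Theorem 6.1

Write $n=T\Delta^2$ and $V=V(\epsilon,\delta)$.

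**Part (i).** We first check that $V(\epsilon-\epsilon_0,\delta)\to V$ as $\epsilon_0\to0$. For $\delta=0$ this follows from (2). For $\delta>0$, mix an admissible law with the Laplace law of scale $1/\epsilon$, giving the latter a small weight $\gamma$. The mixture is $(\epsilon,(1-\gamma)\delta)$-admissible. Since $x\le e^{-\epsilon_0}x+\epsilon_0$ on $[0,1]$, it is $(\epsilon-\epsilon_0,\delta)$-admissible for $\epsilon_0\le\gamma\delta$.

Given $\eta$, we can therefore choose $\epsilon_0$ and $N$ with $\mathbb EN^2\le V+\eta$. In Algorithm 2, $p\sim(\log n)^2/n$. Hence $\lambda^2\sim2\log n$ and $1/k=o(\Delta^2/\lambda^2)$.

If the noisy pair is within a sufficiently small constant of $s_\theta(a_\pm)$, the chosen ball contains $\theta$. By Lemma 4.1 and the Laplace tail, this fails with probability at most

$$A/k+Ae^{-\lambda/(A\Delta)}=o(\Delta^2/\lambda^2).$$

On failure the error is at most 2. Lemmas 4.1 and 4.2 and Minkowski's inequality now give, uniformly in $\mu$ and $\theta\in\Theta$,

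$$\big(\mathbb E(\hat\rho_T-\rho)^2\big)^{1/2}\le\frac{(1+\eta)\sqrt{V+\eta}}{\sigma\kappa(\rho)}\cdot\frac\Delta\lambda+o\Big(\frac\Delta\lambda\Big).$$

Letting $\eta\to0$ sufficiently slowly with $T$ proves (i).

**Part (ii).** Choose $v=(b,1)$ with $\|v\|_{\theta_0}=\sigma_0\kappa(\rho_0)$, and let $K>\sigma_0\kappa(\rho_0)$. Choose $\ell>0$ so that the segment $\theta_0+\tau v$, $0\le\tau\le\ell$, lies in $U$ and satisfies the hypothesis of Theorem 6.2. Put $R=\sqrt{2\log n}$ and $h=\Delta/(KR)$, so that $h\to0$.

If $|\tau-\tau'|\le h$, Theorem 6.2 couples the two processes as neighbors, except with probability $h\sqrt{T/n}=1/(KR)$. Let $Q_\tau$ be the law of $\hat\rho_T$ at parameter $\theta(\tau)$. Privacy gives

$$Q_\tau(S)\le e^\epsilon Q_{\tau'}(S)+\delta+1/(KR).\tag{8}$$

Draw $\tau$ uniformly from $[0,\ell]$, and let $\nu_T$ be the law of $(\hat\rho_T-\rho_0-\tau)/h$. For $|x|\le1$, apply (8) to the set $\rho_0+\tau+hS$ with $\tau'=\tau-hx$, and integrate over $\tau$. This yields

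$$\nu_T(S)\le e^\epsilon\nu_T(S+x)+\delta+1/(KR)+h/\ell .$$

Consider a subsequence along which the second moments of $\nu_T$ converge to a finite limit. It is tight, so it has a weak limit point $\nu$. Integrating the last inequality over level sets and passing to the limit gives

$$\int g\,d\nu\le e^\epsilon\int g(\cdot-x)\,d\nu+\delta$$

for all continuous $g$ with values in $[0,1]$. By regularity, $\nu$ is $(\epsilon,\delta)$-admissible.

Second moments are lower semicontinuous under weak convergence, so $\liminf\int y^2\,d\nu_T\ge V$. The average MSE on the segment is thus at least $(1-o(1))Vh^2$. Let $K\downarrow\sigma_0\kappa(\rho_0)$. ∎

### B.2 Proof of Theorem 6.2

We first prove a gradient inequality. For $R\ge R_0$ and every smooth $F:\mathbb R^T\to[0,1]$ with bounded first and second derivatives,

$$\Big|\frac d{d\tau}\mathbb E_\tau F(Z)\Big|\le KR\;\mathbb E_\tau\|\nabla F(Z)\|_1+\sqrt T\,e^{-R^2/4}.\tag{9}$$

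The idea is to correct the velocity $\partial_\tau Z$, block by block, with vector fields that preserve the Gaussian measure. Averaging over the positions of the blocks then removes boundary effects.

**Step 1: Whitening.** By (1), $Z_{1:T}=\mu\mathbf 1+C\xi$, where $C$ is lower triangular and $C^{-1}$ is bidiagonal. Let $S=C^{-1}\partial_\tau C$. There is $q\in(0,1)$ such that the $(i,j)$ entries of $C$, $C^{-1}$ and $S$ are at most $Aq^{|i-j|}$ in absolute value, uniformly in $T$ and $\tau$. In particular, these matrices are uniformly bounded on $\ell_1$, $\ell_2$ and $\ell_\infty$.

With $G(\xi)=F(\mu\mathbf 1+C\xi)$,

$$\frac d{d\tau}\mathbb E_\tau F(Z)=\mathbb E\langle\nabla G,S\xi\rangle.\tag{10}$$

For a filter $a\in\mathbb R^T$ and $y=C^\top a$, we have $s_\theta(a)=|y|$ and $\partial_\tau s_\theta(a)=\langle y,Sy\rangle/|y|$. Put $\kappa_*=\max_\tau\|v\|_{\theta(\tau)}$. By (3) and homogeneity,

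$$|\langle y,Sy\rangle|\le\kappa_*\,|y|\,\|C^{-\top}y\|_1\qquad\text{for all }y\in\mathbb R^T.\tag{11}$$

**Step 2: Correction on one block.** Fix an integer $L$. Below, $O_L$ hides constants that may depend on $L$, while $A$ does not depend on $L$.

Let $I\subset\{1,\dots,T\}$ be an interval of at most $L$ indices, with coordinate projection $P_I$. Let $\partial I$ be the set of indices in $\{1,\dots,T\}\setminus I$ adjacent to $I$. For $y\in\mathbb R^I$, extended by zeros, define

$$a=C^{-\top}y,\qquad D=\langle a,\tanh a\rangle+L+2,$$

$$g=\frac{\langle y,Sy\rangle}{D}\tanh a,\qquad w=P_I(C^{-1}g-Sy),$$

where $\tanh$ acts on each coordinate.

The vectors $a$ and $g$ are supported in $I\cup\partial I$ and have at most $L+1$ nonzero entries. Since $x\tanh x\ge|x|-1$, we have $D\ge1+\|a\|_1\ge1+|y|/A$. Together with (11), this gives

$$\|g\|_\infty\le\kappa_*|y|,\qquad\langle w,y\rangle=\langle g,a\rangle-\langle y,Sy\rangle=-\frac{(L+2)\langle y,Sy\rangle}D=O_L(|y|).\tag{12}$$

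The first two $y$-derivatives of $D$ and of $\tanh a$ are $O_L(1)$. The same then holds for the first two derivatives of $\langle y,Sy\rangle/D$. Hence $w$ and its first two derivatives are $O_L(1+|y|)$. It follows that the antisymmetric matrix

$$B(y)=\frac{wy^\top-yw^\top}{1+|y|^2}$$

and its first two derivatives are $O_L(1)$.

Define $d_I(y)\in\mathbb R^I$ by $(d_I)_i=\sum_{j\in I}(B_{ij}y_j-\partial_jB_{ij})$. Write $\xi_I=P_I\xi$. Gaussian integration by parts and antisymmetry give

$$\mathbb E\langle\nabla G(\xi),d_I(\xi_I)\rangle=\mathbb E\sum_{i,j\in I}B_{ij}\,\partial_i\partial_jG=0.\tag{13}$$

Since $By=w-(w+y\langle w,y\rangle)/(1+|y|^2)$, (12) implies

$$d_I=w+O_L(1).\tag{14}$$

Also, $d_I$ and its Jacobian are $O_L(1+|y|)$.

By the definition of $w$,

$$C(Sy+w)=g+CP_{I^c}(Sy-C^{-1}g).$$

For $i\notin I$, let $j\in\partial I$ be the boundary index on the same side of $I$. The decay of the matrix entries and (12) give $|(Sy-C^{-1}g)_i|\le A|y|q^{|i-j|}$. Since $\sum_iq^{|t-i|}q^{|i-j|}\le Aq^{|t-j|/2}$, we obtain

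$$|(C(Sy+w))_t|\le|y|\Big(\kappa_*\mathbf 1\{t\in I\}+A\sum_{j\in\partial I}q^{|t-j|/2}\Big).\tag{15}$$

**Step 3: Truncation and averaging.** For $l=0,\dots,L-1$, let $\mathcal P_l$ be the partition of $\{1,\dots,T\}$ obtained by cutting between $j$ and $j+1$ whenever $j\equiv l\pmod L$.

Let $R'\ge1$. Take a smooth $\chi$ with values in $[0,1]$ and $|\chi'|\le2$, equal to 1 on $[0,R']$ and to 0 on $[R'+1,\infty)$. Put $\chi_I=\chi(|\xi_I|)$ and

$$u_l=\sum_{I\in\mathcal P_l}\chi_I\big(S\xi_I+d_I(\xi_I)\big),\qquad r_l=\sum_{I\in\mathcal P_l}(1-\chi_I)\big(S\xi_I+d_I(\xi_I)\big).$$

Let $\bar u=\frac1L\sum_lu_l$. By (10) and (13),

$$\frac d{d\tau}\mathbb E_\tau F=\mathbb E\langle\nabla F,C\bar u\rangle+\frac1L\sum_l\mathbb E\langle\nabla G,r_l\rangle.\tag{16}$$

Each cut occurs in exactly one partition. A given index therefore belongs to $\partial I$ for at most two pairs $(l,I)$. Within one partition, the errors in (14) have disjoint supports. So (14) and (15) give, for every $\xi$,

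$$\|C\bar u\|_\infty\le(R'+1)(\kappa_*+A/L)+O_L(1).\tag{17}$$

**Step 4: The remainder.** For a smooth vector field $r$ which, together with its Jacobian $\nabla r$, has polynomial growth, the standard Gaussian divergence identities are

$$\mathbb E\langle\nabla G,r\rangle=\mathbb E\big[G\,(\langle\xi,r\rangle-\operatorname{div}r)\big],\qquad\mathbb E(\langle\xi,r\rangle-\operatorname{div}r)^2=\mathbb E|r|^2+\mathbb E\operatorname{tr}\big((\nabla r)^2\big).$$

As $|G|\le1$, they imply $|\mathbb E\langle\nabla G,r\rangle|^2\le\mathbb E|r|^2+\mathbb E\|\nabla r\|_{\rm HS}^2$.

Write $r_l=Sr'+r''$, where the $I$-blocks of $r'$ and $r''$ are $(1-\chi_I)\xi_I$ and $(1-\chi_I)d_I(\xi_I)$. Each block depends only on $\xi_I$ and vanishes when $|\xi_I|\le R'$. Each block and its Jacobian are $O_L(1+|\xi_I|)$. Since $S$ is bounded on $\ell_2$, the chi-square tail gives

$$|\mathbb E\langle\nabla G,r_l\rangle|^2\le O_L(1)\sum_{I\in\mathcal P_l}\mathbb E\big[1+|\xi_I|^2;\ |\xi_I|>R'\big]=O_L\big(T(R')^Le^{-(R')^2/2}\big).\tag{18}$$

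Choose $L$ and $\beta>1$ with $\beta(\kappa_*+A/L)<K$, and set $R'=\beta R$. For all large $R$, (16)–(18) imply (9). The threshold $R_0$ does not depend on $T$, $\tau$ or $F$.

**Step 5: From (9) to a coupling.** Assume $\tau<\tau'$, and let $E\subset\mathbb R^T$ be closed and nonempty. Fix $\zeta>0$. Mollifying the $\ell_\infty$-distance to $E$ gives a smooth function $f$ within $\zeta$ of that distance, with $\|\nabla f\|_1\le1$ and bounded second derivatives.

Let $\varphi$ be smooth and nonincreasing, equal to 1 on $(-\infty,\zeta]$ and to 0 on $[2\zeta,\infty)$. Set $F_s=\varphi(f-KRs)$. Then $\partial_sF_s\ge KR\|\nabla F_s\|_1$ pointwise, so (9) gives

$$\frac d{ds}\mathbb E_{\tau+s}F_s\ge-\sqrt Te^{-R^2/4}.$$

Integrating over $0\le s\le\tau'-\tau$ and letting $\zeta\to0$, we get

$$\Pr\nolimits_\tau(Z\in E)\le\Pr\nolimits_{\tau'}\big(\operatorname{dist}_\infty(Z,E)\le KR(\tau'-\tau)\big)+(\tau'-\tau)\sqrt Te^{-R^2/4}.$$

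By [Strassen 1965], if two laws on a Polish metric space satisfy $P(E)\le Q(\operatorname{dist}(\cdot,E)\le r)+\gamma$ for all closed $E$, then they have a coupling in which the distance exceeds $r$ with probability at most $\gamma$. This proves the theorem. ∎

### B.3 Proof of Theorem 6.3

**Sufficiency.** Privacy follows from Theorem 5.1. For $T_j\le t<T_{j+1}$, Lemma 4.1 bounds the MSE of Algorithm 3 by $A\psi(T_j)^24^{-j}\le4A\psi(t)^2/\log t$.

**Necessity: reduction to finitely many scales.** Suppose an estimator with the stated properties exists. We prove (7).

Fix $\mu$, $\sigma$ and $J=[\rho_0-3\ell,\rho_0+3\ell]$ with $\{\sigma\}\times J\subset\Theta$. Let $Z_t(\rho)$ be the process (1), using the same innovations for all $\rho$. The event

$$E=\{|\xi_t|\le3\sqrt{\log(t+1)}\text{ for all }t\}$$

has probability at least $1-\sum_{t\ge1}(t+1)^{-9/2}>1/2$. Since $|\partial_\rho Z_t|\le A\max_{i\le t}|\xi_i|$ on $J$, on this event

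$$|Z_t(\rho)-Z_t(\rho')|\le A2^j|\rho-\rho'|\qquad(t\le T_j,\ \rho,\rho'\in J).\tag{19}$$

Fix $m\ge1$, and in this proof set $T_0=0$. For $x\in J^m$, draw $\xi$ conditioned on $E$ and feed the estimator $Z_t(x_j)$ for $T_{j-1}<t\le T_j$. Let $o_j$ be its output at time $T_j$, clipped to $[-1,1]$ and rounded to a multiple of $2^{-j}$. Let $p(o\mid x)$ be the probability mass function of $o=o_{1:m}$.

Put $\eta=(1-\delta)/6$. Set $h_j=h2^{-j}$, where $h=\min(\Delta/A,\eta\ell)$ with $A$ as in (19). Set $r_j=A_1\psi(T_j)2^{-j}$, with $A_1$ large and independent of $m$. Then $r_j\ge2h_j$, and the following hold.

- **(a)** The law of $o_{1:j}$ depends only on $x_{1:j}$.
- **(b)** If $|x_j-x'_j|\le h_j$ for all $j$, then $p(\cdot\mid x)$ and $p(\cdot\mid x')$ satisfy the $(\epsilon,\delta)$-DP inequality.
- **(c)** Let $I_j=\mathbf 1\{|o_j-\rho|<r_j/2\}$. Under $p(\cdot\mid\rho\mathbf 1)$, we have $\mathbb EI_j\ge1-\eta$ for all $\rho\in J$.

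Property (a) holds because the estimator is real-time, and (b) follows from (19). Property (c) follows from Markov's inequality, since conditioning on $E$ at most doubles the MSE.

Let $\gamma_j=h_j/r_j=h/(A_1\psi(T_j))$. It suffices to bound $\sum_{j\le m}\gamma_j^\alpha$ independently of $m$. Write $c(y)=\max(-1,\min(1,y))$ and $J_1=[\rho_0-2\ell,\rho_0+2\ell]$.

**The case $\delta=0$.** We let the input drift toward the estimator's past outputs. Given $x_1$ and $o$, define

$$x_{j+1}=x_j+\frac{h_j}2\,c\Big(\frac{o_j-x_j}{r_j}\Big),\qquad\Psi_o(x_1)=x_{m+1}.$$

Then $|x_j-x_{m+1}|\le h_j$, and all $x_j$ lie in $J$ when $x_1\in J_1$. For fixed $x_1$, the value $x_j$ depends only on $o_{1:j-1}$. Summing successively over $o_m,\dots,o_1$ and using (a) gives $\sum_op(o\mid x_{1:m}(o))=1$. Applying (b) to each term,

$$\sum_op\big(o\mid\Psi_o(x_1)\mathbf 1\big)\le e^\epsilon\qquad(x_1\in J_1).\tag{20}$$

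Each map $x_j\mapsto x_{j+1}$ is an increasing piecewise linear bijection of $\mathbb R$. Its slope is $1-\gamma_j/2$ where $|o_j-x_j|<r_j$, and 1 where $|o_j-x_j|>r_j$. If $\rho=\Psi_o(x_1)$ and $I_j=1$, then $|o_j-x_j|<r_j$. Hence, almost everywhere,

$$(\Psi_o^{-1})'(\rho)\ge\exp\Big(\frac12\sum_j\gamma_jI_j\Big).$$

Moreover, $\Psi_o(J_1)\supset[\rho_0-\ell,\rho_0+\ell]$. Integrate (20) over $J_1$ and change variables for each $o$. Jensen's inequality and (c) give

$$4\ell e^\epsilon\ge\int_{\rho_0-\ell}^{\rho_0+\ell}\sum_op(o\mid\rho\mathbf 1)\exp\Big(\frac12\sum_j\gamma_jI_j\Big)d\rho\ge2\ell\exp\Big(\frac{1-\eta}2\sum_j\gamma_j\Big).$$

Thus $\sum_j\gamma_j\le2(\epsilon+\log2)/(1-\eta)$.

**The case $\delta>0$.** Draw $x_1$ uniformly from $J_1$, and draw independent uniform signs $b_1,\dots,b_m$. Put $x_{j+1}=x_j+b_jh_j/2$ and $\rho=x_{m+1}$.

Let $P$ be the joint law of $(x_1,b,o)$ when $o\sim p(\cdot\mid\rho\mathbf 1)$, and let $Q$ be the joint law when $o\sim p(\cdot\mid x_{1:m})$. By (b), $P(S)\le e^\epsilon Q(S)+\delta$ for all events $S$. Define

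$$W=\sum_j\gamma_jb_j\,c\Big(\frac{o_j-x_j}{r_j}\Big),\qquad\Gamma=\sum_j\gamma_j^2 .$$

Under $Q$, property (a) makes $b_j$ independent of $(x_1,b_{1:j-1},o_{1:j})$. The terms of $W$ are then martingale differences, so $Q(W\ge\Gamma/8)\le64/\Gamma$.

Under $P$, the event $|\rho-\rho_0|\le2\ell-h_1$ has probability at least $1-\eta$. On this event, the signs are independent and uniform given $(\rho,o)$. Reveal them in the order $b_m,\dots,b_1$. The value $x_{j+1}$ is known before $b_j$ is revealed. With $y=(o_j-x_{j+1})/r_j$, the conditional mean of the $j$th term is

$$\frac{\gamma_j}2\big[c(y+\gamma_j/2)-c(y-\gamma_j/2)\big]\ge\frac{\gamma_j^2}2I_j .$$

Here we used that $c$ is nondecreasing, and that $|y|+\gamma_j/2\le1$ when $I_j=1$.

After subtracting these conditional means, the sum is a martingale with second moment at most $\Gamma$. By (c) and Markov's inequality, $\sum_j\gamma_j^2I_j\ge\Gamma/2$ with probability at least $1-2\eta$. Therefore

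$$1-3\eta-\frac{64}\Gamma\le P(W\ge\Gamma/8)\le\frac{64e^\epsilon}\Gamma+\delta .$$

This gives $\Gamma\le128(1+e^\epsilon)/(1-\delta)$.

In both cases the bound is independent of $m$, so (7) holds, and hence so does (5). ∎
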